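# The exact capacity of learning by dilution, and the failure of the zero-entropy rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ fixed random weights is trained only by deleting bonds. For Gaussian inputs we prove a variational formula for its storage capacity and for the entropy of its solutions. The formula holds at every concentration of remaining bonds and every stability, for every square-integrable law of nonzero weights, and for outputs that are random or given by a teacher. We then prove that the replica symmetric zero-entropy capacity of López and Kinzel is always an upper bound. For Gaussian weights it is strictly too large at every concentration.

## 1. Introduction

A network can learn without adjusting any of its weights, by choosing which connections to keep. This mechanism appears in models of synaptic pruning and in the strong lottery ticket hypothesis [1]. López and Kinzel [2] asked how many patterns a perceptron can store in this way. They computed the entropy of solutions by Gardner's replica method [3] and located the capacity where the replica symmetric entropy vanishes. This rule comes from Krauth and Mézard [4], and Gutfreund and Stein [5] had applied it to other discrete couplings. The calculation in [2] is not rigorous.

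Rigorous work has concentrated on the Ising perceptron, whose couplings are $\pm1$. Its capacity at zero stability follows from Ding and Sun [6] and Huang [7], under numerical conditions verified by Shmalo [8]. Sharp threshold sequences were obtained in [9, 10]. OpenAI [11] recently determined its free energy at positive temperature; see [12] for related formulas, including ones with random activations. These results do not give the capacity under dilution, where the variables are biased, each bond has its own quenched size, and the constraints are hard.

Here we determine that capacity in all the settings of [2], for Gaussian inputs. The answer differs from the prediction. For Gaussian weights, rearranging the weakest bonds gains more entropy than it costs in stability, and replica symmetry is broken at the capacity.

Our positive temperature argument follows the plan of [11]. It combines Mourrat's contact point method [13] with the cavity scheme of [14], and it uses the two restored patterns of [11]. The concavity needed in that plan was proved for unbiased spins by Chen, Issa and Mourrat [15], whose Hessian criterion we use, and by Ho (see [11]). It can fail for biased spins. We recover it by fixing the magnetization, a device used by Boursier and Mourrat [16] for spin glasses in a field, and we claim no priority for Lemma 1. The passage to hard constraints adapts an idea of Talagrand [17], developed in [9, 10].

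Section 2 gives the capacity for random outputs. Section 3 treats a teacher and states the comparison with [2]. Sections 4 to 6 prove the capacity formula, and section 7 proves that the zero-entropy rule fails. Section 8 concludes.

## 2. The model with random outputs

Let the weights $J_i$ be independent copies of a variable $J$ with $\mathbb EJ^2<\infty$ and $\mathbb P(J=0)=0$. The inputs $\xi_i^\mu$ are independent standard normals, and the outputs $s^\mu$ are independent random signs. Fix $c\in(0,1)$, $\kappa\in\mathbb R$ and $\alpha>0$. A *mask* is a vector $(c_i)\in\{0,1\}^N$. Let $\mathcal N$ be the number of masks with $\sum_ic_i=\lfloor cN\rfloor$ and
$$\lambda_\mu:=\frac{s^\mu}{\sqrt N}\sum_ic_iJ_i\xi_i^\mu\ge\kappa,\qquad \mu=1,\dots,p=\lfloor\alpha N\rfloor .$$

The first order parameter is a *profile* $\pi$. This is a joint law of $J$ and a variable $\rho\in[0,1]$ with $\mathbb E\rho=c$, where $\rho$ is the fraction kept in a class of bonds. Throughout, $Z,Z'$ are independent standard normals. Put
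$$Q=\mathbb E\rho J^2,\qquad Q_0=\mathbb E\rho^2J^2,\qquad D=Q-Q_0,\qquad Y=\sqrt{Q_0}\,Z'.$$

The second order parameter is a *step path*. It consists of a partition $0=m_0<\dots<m_{k+1}=1$ and a function $h$ equal to $h_l$ on $[m_l,m_{l+1})$, where $0\le h_0\le\dots\le h_k$. For $T\ge h_k$ define
$$\mathcal T_{m,v}f(x)=\frac1m\ln\mathbb Ee^{mf(x+\sqrt vZ)},\qquad
\mathcal R_{h,T}=\mathcal T_{m_0,h_0}\mathcal T_{m_1,h_1-h_0}\cdots\mathcal T_{m_k,h_k-h_{k-1}}\mathcal T_{1,T-h_k},$$
where $\mathcal T_{0,v}$ is the plain Gaussian average. The contribution of the bonds is
$$\phi_r(x)=\ln(1+e^x)-rx,\qquad
\psi_r(h)=\inf_x\mathcal R_{h,T}\phi_r(x)-\tfrac12Tr(1-r),\qquad
\Psi(h)=\mathbb E\psi_\rho(J^2h).$$
The choice of $T$ is immaterial, because
$$\mathcal T_{1,v}\phi_r(x)=\phi_r\big(x+\tfrac12v(1-2r)\big)+\tfrac12vr(1-r).\tag{1}$$

A *trial* is a step path $q$ with $q_k<D$; if $D=0$ we take $q=0$. Let $u_\infty(x)$ be $0$ for $x\ge\kappa$ and $-\infty$ otherwise. Set
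$$S(\pi,q)=\sup_h\Big\{\Psi(h)+\frac12\int_0^1hq\Big\},\qquad
V(\pi,q)=\mathbb E\,\mathcal R_{q,D}u_\infty(Y),$$
where $h$ runs over step paths on the partition of $q$. Finally let
$$\alpha_c=\sup_\pi\inf_q\frac{S(\pi,q)}{|V(\pi,q)|},\qquad
\mathcal S(\alpha)=\sup_\pi\inf_q\big\{S(\pi,q)+\alpha V(\pi,q)\big\}.\tag{2}$$

**Theorem 1.** *We have $0<\alpha_c<\infty$. If $\alpha<\alpha_c$, then $N^{-1}\ln\mathcal N\to\mathcal S(\alpha)>0$ in probability. If $\alpha>\alpha_c$, then $\mathbb P(\mathcal N=0)\to1$.*

## 3. Learning from a teacher

Now let $s^\mu=\operatorname{sgn}\sum_iB_i\xi_i^\mu$. The pairs $(J_i,B_i)$ are independent copies of $(J,B)$, with $J$ as before, $\mathbb EB^2=1$ and $\mathbb P(B=0)=0$. Any dependence between $J$ and $B$ is allowed, so the correlated teachers of [2] are included. A profile is now a joint law of $(J,B,\rho)$, and we put
$$R=\frac{\mathbb E\rho JB}{\sqrt{\mathbb EB^2}},\qquad Y=R|Z|+\sqrt{Q_0-R^2}\,Z'.$$

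**Theorem 2.** *With these definitions in (2), Theorem 1 holds for outputs given by the teacher.*

From now on we treat both cases together, setting $B=0$ and $R=0$ for random outputs.

Write $\mathrm H(x)=\mathbb P(Z\ge x)$. The replica symmetric entropy of [2] is $S_0+\alpha V_0$, where for $R^2\le q<Q$
$$V_0(q)=\mathbb E\ln\mathrm H\Big(\frac{\kappa-R|Z|-\sqrt{q-R^2}Z'}{\sqrt{Q-q}}\Big),\qquad
S_0(q)=\sup_{F\ge0}\big\{\Xi(F)-\tfrac12F(Q-q)\big\},$$
$$\Xi(F)=\inf_{\ell_1,\ell_2,\ell_3}\Big\{\mathbb E\ln\big(1+e^{\sqrt FJZ+\ell_1+\ell_2J^2+\ell_3JB}\big)-\ell_1c-\ell_2Q-\ell_3R\Big\}.$$
We have renamed the conjugate parameters and left the teacher overlap unnormalized. Reference [2] gives saddle point equations without an order of extremization. We use the customary order, so that the zero-entropy capacity is
$$\alpha_{\rm RS}=\sup_{Q,R}\ \inf_q\ \frac{S_0(q)}{|V_0(q)|},$$
with $(Q,R)$ ranging over the values taken by profiles. Individual saddle points are discussed at the end of section 7.

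**Theorem 3.** *Always $\alpha_c\le\alpha_{\rm RS}$. Suppose that $J$ has a density (for a teacher, that $(J,B)$ has a density) and that*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-2}\,\mathbb P(|J|\le\varepsilon)=\infty.\tag{3}$$
*Then $\alpha_c<\alpha_{\rm RS}$ for every $c\in(0,1)$ and every $\kappa$.*

Both Gaussian models of [2] satisfy these hypotheses.

## 4. The entropy of the bonds

### 4.1. The recursion

A *path* is a bounded nondecreasing function $h:[0,1)\to[0,\infty)$. Paths with a common bound form a compact subset of $L^1$. Call $f:\mathbb R^n\to\mathbb R$ *regular* if its derivatives of all positive orders are bounded. For $T\ge\sup h$, let $\zeta(t)$ be the length of $\{m:h(m)\le t\}$, and consider
$$\partial_t\Phi+\tfrac12\Delta\Phi+\tfrac12\zeta|\nabla\Phi|^2=0,\quad\Phi(T,\cdot)=f,\qquad
dX_t=\zeta\nabla\Phi(t,X_t)\,dt+dW_t.\tag{4}$$

We use the standard properties of this Parisi equation [18]. The space derivatives of $\Phi$ are bounded uniformly in $h$. These derivatives, $\Phi$ and $X$ depend continuously on $h$. For step paths $\Phi(0,\cdot)=\mathcal R_{h,T}f$, and this defines $\mathcal R_{h,T}$ for all paths. The process $\nabla\Phi(t,X_t)$ is a martingale, so $\Gamma(t)=\mathbb E|\nabla\Phi(t,X_t)|^2$ is continuous and nondecreasing. With $X_0=x$,
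$$\frac d{d\varepsilon}\mathcal R_{h+\varepsilon(h'-h),T}f(x)\Big|_{0+}=-\frac12\int_0^1(h'-h)\,\Gamma(h).\tag{5}$$

For $0<r<1$ and $f=\phi_r$, the function $\Phi(0,\cdot)$ is strictly convex and tends to infinity at both ends. Start $X$ at its minimizer $x^*$, and write $\Gamma_{r,h}=\Gamma\circ h$. The martingale then has mean zero and values in $[-r,1-r]$, so $\Gamma_{r,h}\le r(1-r)$. With $\eta(r)=-r\ln r-(1-r)\ln(1-r)$, formula (5) gives
$$\eta(r)-\tfrac12r(1-r)\textstyle\int h\le\psi_r(h)\le\psi_r(0)=\eta(r).\tag{6}$$
For $r\in\{0,1\}$ we have $\psi_r=0$, and we set $\Gamma_{r,h}=0$. Define the path
$$q_h=\mathbb E\big[J^2\,\Gamma_{\rho,J^2h}\big]\le D.$$

In sections 4 and 5 we also allow profiles with other laws of $(J,B)$ and other concentrations, and we give them the quadratic Wasserstein topology. For uniformly bounded paths, the integrands defining $\Psi(h)$ and $q_h$ are continuous and $O(1+J^2)$. Hence both quantities are jointly continuous in $(\pi,h)$.

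### 4.2. Concavity

**Lemma 1.** *For all paths, $\Psi(h')\le\Psi(h)-\frac12\int(h'-h)q_h$.*

*Proof.* By scaling, averaging and continuity, it suffices to show that $\psi_r$ is concave on $0<h_0<\dots<h_k<T$, for a fixed partition and $0<r<1$. Put
$$M=\Phi_x,\qquad a=\Phi_{xx},\qquad d_i=m_{i+1}-m_i,\qquad \mathcal L=\partial_t+\tfrac12\partial_x^2+\zeta M\partial_x .$$
For $t\le h_i$ let $G_i(t,x)=\mathbb E[M(h_i,X_{h_i})^2\mid X_t=x]$. By (5), $\partial\Phi/\partial h_j=-\frac12d_jG_j$ for $t<h_j$. Therefore
$$-2\frac{\partial^2\psi_r}{\partial h_i\partial h_j}=d_i\frac{d}{dh_j}G_i(0,x^*),\qquad M(0,x^*)=0 .$$
We show that this symmetric matrix has nonpositive off-diagonal entries and nonnegative row sums. It is then positive semidefinite.

Differentiating (4) and the equation $\mathcal LG_i=0$ gives
$$(\mathcal L+\zeta a)a=0,\qquad(\mathcal L+\zeta a)\partial_xG_i=0,\qquad(\mathcal L+3\zeta a)a_x=0.$$
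Since $|\phi_r'''|\le\phi_r''$ and $|M|\le1$, the Feynman–Kac formula yields $a>0$, $|a_x|\le Ca$ and $|\partial_xG_i|\le2a$. Thus $U_i=\partial_xG_i/a$ is bounded and solves
$$\big(\mathcal L+(a_x/a)\partial_x\big)U_i=0,\qquad U_i(h_i,\cdot)=2M(h_i,\cdot).$$
The drift is bounded and locally Lipschitz, and the terminal value is increasing. Comparison of one-dimensional diffusions gives $\partial_xU_i\ge0$.

Let $j>i$, and let a dot denote $\partial/\partial h_j$. The total derivative of $G_i(0,x^*)$ is $E(0,x^*)$, where
$$E=\dot G_i+\tfrac12d_j\,aU_iU_j .$$
At time $h_i$ we have $\dot G_i=-d_jMaU_j$, so $E(h_i,\cdot)=0$. At earlier times,
$$\mathcal L\dot G_i=\tfrac12d_j\zeta a^2U_iU_j,\qquad
\mathcal L(aU_iU_j)=a\,\partial_xU_i\,\partial_xU_j-\zeta a^2U_iU_j .$$
Hence $\mathcal LE\ge0$. The bounded process $E(t,X_t)$ is a submartingale, and so $E(0,x^*)\le0$.

For the row sums, increase all $h_j$ and $T$ at unit speed. By (1), the change of $T$ has no effect on $G_i(0,x^*)$. The shift applies the heat flow to $G_i(0,\cdot)$ and $M(0,\cdot)$. The derivative of $G_i(0,x^*)$ is therefore
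$$\tfrac12\big(\partial_x^2G_i-\partial_xG_i\,a_x/a\big)=\tfrac12a\,\partial_xU_i\ge0.\qquad\square$$

### 4.3. Blocks of bonds

Call a profile *simple* if it has finitely many atoms, each with rational mass, $J\ne0$ and rational $\rho\in(0,1)$. For multiples $L$ of a suitable integer, take $L$ bonds with exactly this empirical law. The atoms divide the bonds into classes.

Let $\Sigma_L$ consist of the vectors $\tau=(J_i(c_i-\rho_i))_{i\le L}$ for which exactly the fraction $\rho$ of each class is kept. All of them have $|\tau|^2=LD$. Put
$$f_L(x)=\ln\sum_{\tau\in\Sigma_L}e^{\tau\cdot x},\qquad
\Psi_L(h)=\frac1L\mathcal R_{h,T}f_L(0)-\frac{TD}2,\qquad q_{L,h}=\frac1L\Gamma\circ h,$$
where $\Gamma$ belongs to $f_L$ and $X_0=0$. Again $T$ is immaterial.

**Lemma 2.** *We have $\Psi_L\le\Psi$. As $L\to\infty$, $\Psi_L(h)\to\Psi(h)$ and $\sup|q_{L,h}-q_h|\to0$, uniformly over paths $h\le T$.*

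*Proof.* Let $\bar f(x)=\sum_i\phi_{\rho_i}(x_i^*+J_ix_i)$, where $x_i^*$ is the minimizer for $\psi_{\rho_i}(J_i^2h)$ with terminal time $J_i^2T$. Since $x_i^*$ is constant on classes, $\bar f\ge f_L$.

Let $(\Phi,X)$ and $(\bar\Phi,\bar X)$ solve (4) for $f_L$ and $\bar f$, starting at $0$ with the same Brownian motion. Put $\Lambda=\bar\Phi-\Phi$, so that $\Lambda(0,0)=L(\Psi(h)-\Psi_L(h))$. Itô's formula along the two processes gives
$$0\le\mathbb E\Lambda(T,X_T)+\frac12\mathbb E\int_0^T\zeta|\nabla\Lambda(t,X_t)|^2dt=\Lambda(0,0)\le\mathbb E\Lambda(T,\bar X_T).\tag{7}$$

We bound the right side. Given $\bar X_T$, draw independent bits $c_i$ with log-odds $y_i=x_i^*+J_i\bar X_{T,i}$. Then $e^{-\Lambda(T,\bar X_T)}$ is the conditional probability that all class counts are correct. Unconditionally the bits are independent with means $\rho_i$. So the total error $b$ in the class counts has $\mathbb Eb^2=O(L)$.

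With conditional probability at least $1/2$, we have $b\le b_0:=2\mathbb E[b\mid\bar X_T]$. Correcting at most $b_0$ bits is a map with at most $(L+1)^{b_0}$ preimages per point. Therefore
$$\Lambda(T,\bar X_T)\le\ln2+b_0\big(\ln(L+1)+\max_i|y_i|\big),$$
and the expectation is $O(\sqrt L\ln L)$. Thus $\Psi_L\to\Psi$. The convergence is uniform because, by (5), these functions are uniformly Lipschitz on a compact set.

The Hessian of $\bar\Phi$ is bounded uniformly in $L$. So (7) and Gronwall's inequality give $\mathbb E|X_T-\bar X_T|^2\le C\Lambda(0,0)$. Also $\Lambda(T,\cdot)$ is nonnegative with Hessian bounded above, since $f_L$ is convex. This implies $|\nabla\Lambda(T,\cdot)|^2\le C\Lambda(T,\cdot)$. Consequently
$$\mathbb E|\nabla f_L(X_T)-\nabla\bar f(\bar X_T)|^2\le C\Lambda(0,0)=o(L).$$
Conditioning at time $h(m)$ proves the last assertion. $\square$

The function $f_L$ is $\sqrt{LD}$-Lipschitz, and the recursion preserves this property. Gaussian concentration gives $\mathcal T_{m,v}f\le\mathcal T_{0,v}f+\frac12mvLD$ at each step. Also $\mathcal T_{0,h_k}f_L(0)\le L\ln2+L\sqrt{Dh_k}$. By Lemma 2, and by continuity for general profiles,
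$$\Psi(h)\le\ln2+\sqrt{Dh_k}-\tfrac12D\textstyle\int h.\tag{8}$$
For $q_k<D$, the supremum defining $S(\pi,q)$ may therefore be restricted to a compact set, locally uniformly in $\pi$. It is finite and continuous in $\pi$.

## 5. The free energy at positive temperature

Fix a bounded regular function $u$. Let $Z_u$ be the sum of $\exp\sum_\mu u(\lambda_\mu)$ over masks with $\lfloor cN\rfloor$ ones. Define $V_u$ by putting $u$ in place of $u_\infty$ in $V$.

**Proposition 3.** *The function $\mathcal P_u(\pi)=\inf_q\{S(\pi,q)+\alpha V_u(\pi,q)\}$ is continuous. For almost every sequence of weights, $N^{-1}\ln Z_u\to\max_\pi\mathcal P_u(\pi)$ in $L^1$. The maximum is over profiles with the given law of $(J,B)$ and the given $c$.*

The proof occupies this section.

### 5.1. Preliminaries

Three estimates let us perturb the system.

1. Moving each vector $(c_iJ_i)$ by at most $\varepsilon\sqrt N$ changes the exponent by at most $\varepsilon\|u'\|_\infty\sqrt p\,\|\xi\|_{\rm op}$. Its mean is $O(\varepsilon N)$.
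2. Turning the teacher by an angle $\varepsilon$ changes $O(\varepsilon N)$ outputs on average. This, or adding $\varepsilon N$ patterns, changes $\mathbb E\ln Z_u$ by $O(\varepsilon N)$.
3. Suppose the weights are bounded, and each mask in either of two families is within $\varepsilon N$ flips of a mask in the other. Then their expected log partition functions differ by $O(\sqrt\varepsilon N)$. This follows from the first estimate and the size of a Hamming ball.

By bounded differences in the patterns, each such log partition function has sub-Gaussian fluctuations of order $\sqrt N$.

We first take a simple profile and sum only over masks with the exact class counts. Write $(c_iJ_i)=(\rho_iJ_i)+\sigma$ with $\sigma\in\Sigma_N$. The vector $\sigma$ is orthogonal to both $(\rho_iJ_i)$ and $(B_i)$. Hence, jointly in law,
$$\lambda_\mu=Y_\mu+g_\mu\cdot\sigma/\sqrt N,$$
with independent copies $Y_\mu$ of $Y$ and independent standard Gaussian vectors $g_\mu$. Let $F_N$ be the expected log partition function of this system, divided by $N$. Brackets denote Gibbs averages, and $\omega_{ab}=\sigma^a\cdot\sigma^b/N$ is the overlap of two replicas.

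We use the following published facts.

**(A) Perturbation** [19, section 3.2]. Add $N^{2/5}\sum_{j\ge1}2^{-j}x_j\mathcal H_j(\sigma)$ to the exponent. Here $x_j\in[1,2]$, and the $\mathcal H_j$ are independent centred Gaussian fields with covariances $(\omega_{12}/D)^j$. The expected log partition function changes by $O(N^{4/5})$. If
$$\mathbb E\big\langle|\mathcal H_j-\mathbb E\langle\mathcal H_j\rangle|\big\rangle=o(N^{2/5})\quad\text{for every }j,\tag{9}$$
then every limit of the overlap array satisfies the Ghirlanda–Guerra identities. If the log partition function has variance $O(N)$ uniformly for bounded $x$, then (9) holds on average over uniform $x$.

**(B) Overlaps** [19, chapter 2]. An overlap array satisfying these identities is nonnegative. Its law is determined by the quantile path $q$ of $\omega_{12}$ and is continuous in $q$. For a step path it is the array of the Ruelle cascade with parameters $m_1,\dots,m_k$.

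**(C) Cascades** [19, chapters 2 and 4; 20]. Let $v_\gamma$ be the cascade weights. Let $z_\gamma$ be centred Gaussian vectors with independent coordinates of covariance $h_{\gamma\wedge\gamma'}$. Then $\mathbb E\ln\sum_\gamma v_\gamma e^{f(z_\gamma)}=\mathcal R_{h,h_k}f(0)$. Reweighting by $e^{f(z_\gamma)}$ preserves the law of the tree overlaps, and in particular $\mathbb P(\gamma^1\wedge\gamma^2\ge l)=1-m_l$. Given $\gamma^1\wedge\gamma^2=l$, the two sampled fields follow the diffusion (4), together until time $h_l$ and conditionally independently afterwards.

**Lemma 4.** *Suppose the overlap arrays of a sequence of Gibbs measures converge to the array in (B) with path $q$. Given the measure, let $z(\sigma)\in\mathbb R^n$ be centred Gaussian, with independent coordinates of uniformly bounded covariance $C$. Suppose $C_{11}\to T$ and $C_{12}-\theta((\omega_{12})_+)\to0$ in probability, where $\theta:[0,D]\to[0,T]$ is continuous and nondecreasing. Put $h=\theta\circ q$. For regular $f$, let $\langle\cdot\rangle_f$ denote reweighting by $e^{f(z)}$. Then:*

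*(a) $\mathbb E\ln\langle e^{f(z)}\rangle\to\mathcal R_{h,T}f(0)$.*

*(b) Reweighting does not change the limiting overlap array.*

*(c) For continuous $\varphi$ and bounded Lipschitz $a,b$,*
$$\mathbb E\langle\varphi(\omega_{12})a(z^1)b(z^2)\rangle_f\to\int_0^1\varphi(q(m))\,\mathbb E\big[\mathbb E(a(X_T)\mid X_{h(m)})\,\mathbb E(b(X_T)\mid X_{h(m)})\big]\,dm,$$
*where $X$ solves (4) from $X_0=0$.*

*Proof.* All exponential moments of $f(z)$ are uniformly bounded, so $f$ may be truncated with a uniformly small error. Approximate the logarithm and the reciprocal of $\langle e^{f(z)}\rangle$ by polynomials, and integrate out $z$. Each quantity is then uniformly approximated by averages of continuous functions of finitely many $\omega_{ab}$ and $C_{ab}$. Its limit is thus a continuous function of the limiting array law.

For step $q$ we may compute this limit on a cascade, with an extra Gaussian of variance $T-h_k$ integrated inside the bracket. There the assertions are (C). Continuity in $q$ gives the general case. $\square$

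### 5.2. The upper bound

We show that every trial $q$ satisfies
$$\limsup F_N\le S(\pi,q)+\alpha V_u(q).\tag{10}$$
In (5) the function $\Gamma\circ h$ is nonnegative and nondecreasing. Integration along a segment therefore gives
$$\int_m^1q'\ge\int_m^1q\ \text{ for all }m\quad\Longrightarrow\quad V_u(q')\le V_u(q).\tag{11}$$

Take a Poisson number of patterns with mean $tN$. Attach the cascade for the partition of $q$, and add $z_\gamma\cdot\sigma$ and the perturbation (A) to the exponent. Let $F(t,h,x)$ be the expected free energy per bond, minus $Dh_k/2$. For $\varepsilon>0$, maximize
$$F(t,h,x)+\tfrac12\textstyle\int hq-t\,(V_u(q)+\varepsilon)-\sum_j2^{-j}(x_j-\tfrac32)^2\tag{12}$$
over $t\in[0,\alpha]$, step paths $h$ on this partition, and $x$. We have $F\le\Psi(h)+\alpha\|u\|_\infty+o(1)$. By (8), a maximizer exists, with $h$ bounded uniformly in $N$.

We claim that (9) holds at the maximizer. Since $|\partial_{x_j}F|\le4^{1-j}N^{-1/5}$, all $x_j$ lie within $1/4$ of $3/2$ for large $N$. Varying one coordinate gives
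$$0\le F(x_j+y)-F(x_j)-y\,\partial_{x_j}F\le y^2,\qquad|y|\le\tfrac14 .$$
Thus $\partial^2_{x_j}F\le2$, and the thermal fluctuations of $\mathcal H_j$ are $O(N^{1/10})$.

The log partition function has variance $O(N)$. For the patterns, the root field and the perturbation, this follows from the Poisson and Gaussian Poincaré inequalities. Given these variables, the cascade contributes $O(1)$. Indeed, by its invariance, the log partition function is then a constant plus the difference of two variables, each distributed as the logarithm of the unnormalized cascade mass (see [13, section 4]).

By convexity in $x_j$, the derivative of the random free energy therefore has mean absolute deviation $O(y+N^{-1/2}/y)$. Taking $y=N^{-1/4}$ shows that $\langle\mathcal H_j\rangle$ fluctuates by $O(N^{7/20})$. This proves (9).

Suppose that the maximizer has $t>0$ along a subsequence, and let $q'$ be a limiting overlap path. Increasing $h_l,\dots,h_k$ together cannot increase (12). Gaussian integration by parts turns this into
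$$\mathbb E\big\langle\omega_{12}\mathbf 1\{\gamma^1\wedge\gamma^2\ge l\}\big\rangle\ge\int_{m_l}^1q .$$
The event has probability $1-m_l$, so $\int_{m_l}^1q'\ge\int_{m_l}^1q$. The tail integral of $q'$ is concave, and that of $q$ is affine between the $m_l$. Hence (11) applies and $V_u(q')\le V_u(q)$.

On the other hand, $\partial_tF$ is the mean effect of one new pattern on the log partition function. By Lemma 4(a) it tends to $V_u(q')$. Maximality at $t>0$ requires $\partial_tF\ge V_u(q)+\varepsilon$, a contradiction.

So $t=0$ for large $N$. By (C) and $\Psi_N\le\Psi$, the maximum of (12) is then at most $S(\pi,q)+o(1)$. Evaluating (12) at $t=\alpha$, $h=0$, $x_j=3/2$ and letting $\varepsilon\to0$ proves (10).

### 5.3. The lower bound

Put $K=\alpha\|u'\|_\infty^2$ and
$$\mathcal A(\pi)=\min_{h\le K}\Big\{\alpha V_u(q_h)+\Psi(h)+\frac12\int hq_h\Big\}.$$
This function is continuous on all profiles, by section 4.1. We show that $\liminf F_N\ge\mathcal A(\pi)$ for a simple profile.

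Fix $L$ and put $N=nL$. Let $Z_n$ be the partition function restricted to $\Sigma_L^n\subset\Sigma_N$, with the perturbation (A). Let $I_n(x)=\mathbb E\ln Z_{n+1}-\mathbb E\ln Z_n$. Telescoping gives
$$\liminf_nF_{nL}\ge L^{-1}\liminf_n\mathbb E_xI_n(x).$$

*The cavity expansion.* Define the bulk system on $\Sigma_L^n$ with $p=\lfloor\alpha N\rfloor$ patterns, stabilities $\lambda_\mu=Y_\mu+g_\mu\cdot\sigma/\sqrt{N+L}$, and the perturbation of $Z_n$. Let $Z^-_{n+1}$ be $Z_{n+1}$ with only $p$ patterns. The covariance of its perturbation differs from that of the bulk by $O(N^{-1/5})$. By Gaussian interpolation, exchanging the two perturbations changes expected logarithms and bounded replica averages by $o(1)$.

After this exchange, $Z^-_{n+1}$ and $Z_n$ are obtained from the bulk by adding to $\lambda_\mu$, respectively,
$$e_\mu=\frac{g'_\mu\cdot\tau}{\sqrt{N+L}}\quad(\tau\in\Sigma_L),\qquad
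e_\mu=\sqrt{\frac L{N(N+L)}}\;g''_\mu\cdot\sigma,$$
with fresh Gaussian vectors. Both have variance $LD/(N+L)$. Taylor's formula gives the change of the exponent as
$$\sum_\mu u'(\lambda_\mu)e_\mu+\frac{LD}{2(N+L)}\sum_\mu u''(\lambda_\mu)+\text{error}.\tag{13}$$
For each configuration the error has mean square $O(1/N)$, and all terms have bounded exponential moments of every order. By the inequalities of Hölder and Jensen, terms that tend to zero in probability may be dropped from expected logarithms and reweighted averages. The same bounds show that $I_n(x)$ is bounded uniformly in $n$ and $x$.

By (A), we can therefore choose a subsequence and parameters $x=x^{(n)}$ with two properties. First, $I_n(x^{(n)})\le\liminf\mathbb E_xI_n+o(1)$. Second, the bulk with two patterns removed satisfies (9). Along a further subsequence its overlap array converges, with some path $q$. By Lemma 4(b), the bulk has the same limit.

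*The cavity field.* Let $\Gamma$ and $X$ belong to the terminal function $u$, the path $q$, terminal time $D$ and starting point $X_0=Y$. Put $\theta=\alpha\Gamma$, averaged over $Y$, and
$$C_{ab}=\frac1{N+L}\sum_\mu u'(\lambda_\mu^a)u'(\lambda_\mu^b).$$
Consider $b_\mu=u'(\lambda^1_\mu)u'(\lambda^2_\mu)-\theta((\omega_{12})_+)/\alpha$. By symmetry among the patterns,
$$\mathbb E\Big\langle\Big(\frac1p\sum_\mu b_\mu\Big)^2\Big\rangle=\mathbb E\langle b_1b_2\rangle+O(1/N).$$
Restore the two patterns and apply Lemma 4(c), conditionally on $Y_1,Y_2$. The two coordinates of the diffusion are independent. After averaging over $Y_1,Y_2$, each factor has mean zero at every level $m$. Hence $\mathbb E\langle b_1b_2\rangle\to0$, and $C_{12}-\theta((\omega_{12})_+)\to0$ in probability.

The same argument with one replica gives $C_{11}\to T:=\theta(D)\le K$. It also shows that $N^{-1}\sum_\mu u''(\lambda_\mu)$ tends to a constant. The second term of (13) therefore cancels between the two systems.

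Put $h=\theta\circ q$. For $Z_{n+1}^-$, the linear term in (13) is $\tau\cdot z(\sigma)$, where $z$ has covariance $C$. By Lemma 4(a) it contributes $L\Psi_L(h)+LTD/2$. For $Z_n$, the linear term is a scalar field with covariance $LC_{12}\omega_{12}$. Lemma 4(a) with $f(y)=y$ gives the contribution $\frac L2(TD-\int hq)$. By Lemma 4(a) and (b), each of the remaining $\alpha L+O(1)$ patterns contributes $V_u(q)$. Altogether,
$$\liminf_nF_{nL}\ge\alpha V_u(q)+\Psi_L(h)+\frac12\int hq-\frac{\|u\|_\infty}L.\tag{14}$$

*Self-consistency.* With its original perturbation, $Z^-_{n+1}$ is symmetric in its $n+1$ blocks. Its total overlap is $\omega_{12}+O(1/n)$. So for continuous $\varphi$,
$$\mathbb E\big\langle\varphi(\omega_{12})\,(\tau^1\cdot\tau^2/L-\omega_{12})\big\rangle\to0.$$
After the expansion (13), the conditional mean of $\tau$ given $\sigma$ is $\nabla f_L(z(\sigma))$. Lemma 4(c) then gives $\int\varphi(q)(q_{L,h}-q)=0$. Since $h=\theta\circ q$, the difference $q_{L,h}-q$ is itself a continuous function of $q$. Hence $q=q_{L,h}$.

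Insert this into (14). The estimates of section 5.1 extend the bound from multiples of $L$ to all sizes admissible for the profile. Letting $L\to\infty$ and using Lemma 2 gives $\liminf F_N\ge\mathcal A(\pi)$.

### 5.4. General weights

For any profile and any path $h$, approximate $q_h$ from below by trials $q$. Lemma 1 gives $S(\pi,q)\le\Psi(h)+\frac12\int hq_h$. Thus $\mathcal P_u\le\mathcal A$ on all profiles. Together with the two bounds above, this shows
$$\lim F_N=\mathcal P_u(\pi)=\mathcal A(\pi)\qquad\text{for simple }\pi.$$
Simple profiles are dense. For a fixed trial with $q_k<D$, the inequality $\mathcal A\le S+\alpha V_u$ passes to the limit by continuity. If $D=0$, both $\mathcal A$ and $\mathcal P_u$ equal $\alpha\mathbb Eu(Y)$. So $\mathcal P_u=\mathcal A$ everywhere, and $\mathcal P_u$ is continuous.

Suppose next that $(J,B)$ takes finitely many values. Consider masks with prescribed counts in finitely many classes, and suppose their empirical profiles converge to $\pi$. Comparison with a nearby simple profile, using section 5.1, shows that their free energy tends to $\mathcal P_u(\pi)$.

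The sum $Z_u$ splits into polynomially many such families, each with sub-Gaussian fluctuations. This gives the upper bound in Proposition 3. For the lower bound, approximate any profile by one with finitely many values of $\rho$ and the same $c$. Subdivide the classes accordingly, and keep only the corresponding masks.

Finally, round a general $(J,B)$ to finitely many values, keeping $J\ne0$, with mean square error at most $\varepsilon^2$. By the law of large numbers and section 5.1, the free energy changes by $O(\varepsilon)$. Profiles for the two laws can be coupled with $\rho$ unchanged. By compactness and continuity, their maxima converge as $\varepsilon\to0$. This proves Proposition 3. $\square$

## 6. Perfect storage

We now prove Theorems 1 and 2, conditionally on a typical sequence of weights. Let $u_\beta(x)=-\beta e^{-1/(\kappa-x)}$ for $x<\kappa$, and $u_\beta(x)=0$ otherwise. Then $u_\beta\downarrow u_\infty$ and $V_{u_\beta}\downarrow V$. The continuous functions $\mathcal P_{u_\beta}$ decrease on the compact set of profiles. Hence
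$$\max_\pi\mathcal P_{u_\beta}(\pi)\downarrow\mathcal S(\alpha).\tag{15}$$
Also $\inf_q(S+\alpha V)$ is upper semicontinuous in $\pi$, so the supremum defining $\mathcal S(\alpha)$ is attained.

Every profile has $R^2<Q$. For a teacher this follows from $R^2\le Q\,\mathbb E\rho B^2$, since $c<1$ and $B\neq0$. Jensen's inequality and compactness give a constant $v_0>0$ with
$$V(\pi,q)\le\ln\mathbb P\big(R|Z|+\sqrt{Q-R^2}Z'\ge\kappa\big)\le-v_0 .$$
It follows that $\mathcal S(\alpha)>0$ for $\alpha<\alpha_c$, and $\mathcal S(\alpha)<0$ for $\alpha>\alpha_c$. The trial $q=0$ and (6) give $\alpha_c\le(\ln2)/v_0$.

If $\alpha>\alpha_c$, then for some $\beta$ we have $\mathcal N\le Z_{u_\beta}<1$ with probability tending to one. For the other direction, write $\ln_\delta z=\max(\ln z,\delta N)$.

**Lemma 5.** *For every $\delta>0$,*
$$\lim_{\beta\to\infty}\limsup_{N\to\infty}\frac1N\mathbb E\big[\ln_\delta Z_{u_\beta}-\ln_\delta\mathcal N\big]=0.$$
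*Moreover $\mathbb E\ln_\delta\mathcal N\ge\ln\binom N{\lfloor cN\rfloor}-C\alpha N$ for large $N$, with $C$ independent of $\alpha$.*

*Proof.* Replace the soft factors by hard ones, one at a time. Let $\hat Z$ be the partition function without the current pattern. All factors are at most one. So the replacement costs nothing if $\hat Z\le e^{\delta N}$. Otherwise every mask has Gibbs probability at most $e^{-\delta N}$. In that case let $a$ be the Gibbs probability that the current constraint holds, and let $a'\ge a$ be the Gibbs average of its soft factor.

Project the vectors $(c_iJ_i)/\sqrt N$ orthogonally to the teacher, if there is one. For a small $b>0$, any ball of radius $b$ contains the projections of at most $e^{\delta N/2}$ masks. To see this, divide the range of the teacher component into $O(1/b)$ intervals of length $b$. Two masks in the same ball and interval differ in at most
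$$9b^2N/\varepsilon^2+\#\{i:|J_i|\le\varepsilon\}$$
places. This is an arbitrarily small fraction of $N$ if we choose first $\varepsilon$ and then $b$ small.

Sample $j$ replicas. Their projections are $b$-separated, except with probability $j^2e^{-\delta N/2}$. For separated replicas, Sudakov's inequality bounds the mean of the largest stability below by $b'\sqrt{\ln j}-C$, with $b'>0$. By Gaussian concentration, all $j$ replicas violate the constraint with probability at most $Cj^{-b''}$, with $b''>0$. If $a\le1/(2j)$, they all violate it with conditional probability at least $1/2$. Therefore
$$\mathbb P\big(a\le1/(2j)\big)\le2Cj^{-b''}+2j^2e^{-\delta N/2}.$$
Using this for $j\le e^{\delta N/8}$, we find that $\Lambda=\min(\ln(1/a),N)$ has $\mathbb E\Lambda^2\le C$.

Every mask has $N^{-1}\sum_ic_iJ_i^2$ bounded away from zero, so its stability has a uniformly bounded density. Hence $\mathbb E(a'-a)\le\varepsilon_\beta$, where $\varepsilon_\beta\to0$. For fixed $y>0$ and $N>y$, one replacement costs at most
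$$\min\big(\ln(a'/a),N\big)\le e^y(a'-a)+\Lambda\mathbf 1\{\Lambda>y\}.$$
The mean is at most $e^y\varepsilon_\beta+C/y$. Sum over the patterns, then let $N$, $\beta$ and $y$ tend to infinity in that order.

For the last assertion, start without patterns and add the hard constraints one at a time. Each costs at most $\mathbb E\Lambda\le C$. $\square$

If $\alpha<\alpha_c$, take $0<\delta<\mathcal S(\alpha)$. The difference in Lemma 5 is nonnegative. Markov's inequality, Proposition 3 and (15) then give $N^{-1}\ln\mathcal N\to\mathcal S(\alpha)$ in probability.

With $\delta=\eta(c)/2$, Lemma 5 also gives $\max(\mathcal S(\alpha),\delta)\ge\eta(c)-C\alpha$ for every $\alpha$. Thus $\mathcal S(\alpha)>0$ for small $\alpha$, and $\alpha_c>0$. This proves Theorems 1 and 2. $\square$

For $0<\alpha<\alpha_c$, the sets $\{\pi:\inf_q(S+\alpha V)\ge0\}$ are nonempty, compact and nested. So some profile $\pi$ satisfies
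$$S(\pi,q)+\alpha_cV(\pi,q)\ge0\quad\text{for every trial }q.\tag{16}$$
This profile has $D>0$, since $V=-\infty$ when $D=0$.

## 7. Small weights break replica symmetry

We prove Theorem 3. Constant trials give the inequality $\alpha_c\le\alpha_{\rm RS}$. We then assume equality and construct a trial with two values that violates (16).

### 7.1. The replica symmetric bound

For a profile $\pi$ define
$$\chi_r(F)=\inf_x\mathbb E\phi_r(x+\sqrt FZ),\qquad\Xi_\pi(F)=\mathbb E\chi_\rho(J^2F),\qquad
S_\pi(y)=\sup_{F\ge0}\big\{\Xi_\pi(F)-\tfrac12F(D-y)\big\}.$$
For $0\le y<D$, $S_\pi(y)$ is the value of $S$ at the constant trial $y$. By (6), $S_\pi(y)=S_\pi(0)$ for $y\le0$.

Let $(Q,R)$ be the values belonging to $\pi$. Then
$$\Xi(F)=\inf_\ell\mathbb E\phi_\rho(\ell+\sqrt FJZ)\ge\Xi_\pi(F),\tag{17}$$
where $\ell$ ranges over the span of $1,J^2,JB$. Given $R^2\le q<Q$, take the constant trial $y=(q-Q_0)_+$. We obtain
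$$S(\pi,y)=S_\pi(q-Q_0)\le S_0(q),\qquad V(\pi,y)\le V_0(q).\tag{18}$$
The second relation is an equality for $q\ge Q_0$, and is Jensen's inequality otherwise. Hence $\alpha_c\le\alpha_{\rm RS}$.

### 7.2. Consequences of equality

Assume the hypotheses of Theorem 3, and suppose that $\alpha_c=\alpha_{\rm RS}$. Take $\pi$ from (16). By (18), its values $(Q,R)$ satisfy $\inf_qS_0/|V_0|=\alpha_c$.

We first show that this infimum is attained. Put $W=\inf_\ell\mathbb E[(JZ+\ell)_+-\rho\ell]\ge0$. Since $x_+\le\ln(1+e^x)\le x_++\ln2$, we have $0\le\Xi(F)-W\sqrt F\le\ln2$. With $t=Q-q$, this gives
$$S_0(q)=\frac{W^2}{2t}+O(1).$$
Next, $-\ln\mathrm H(x)=\frac12x_+^2+\ln(1+x_+)+O(1)$ uniformly in $x$. The quantity $\mathbb E(\kappa-R|Z|-\sqrt{q-R^2}Z')_+^2$ equals $A+O(t)$ for some $A>0$. Therefore
$$|V_0(q)|=\frac A{2t}+b(t),\qquad b(t)\to\infty,\quad tb(t)\to0\quad\text{as }t\to0.$$
The ratio $S_0/|V_0|$ thus tends to $W^2/A$. This limit is positive, because $\alpha_c>0$. As $b(t)\to\infty$, the ratio is strictly below its limit for small $t$. By continuity, the infimum is attained at some $q<Q$.

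At this $q$, (16) forces equality in (18). So $y=(q-Q_0)_+<D$ satisfies
$$S_\pi(y)+\alpha_cV(\pi,y)=0.\tag{19}$$
Moreover $\Xi_\pi(F)=\Xi(F)$ at any $F$ that attains $S_\pi(q-Q_0)$. Fix such an $F$.

The infimum in (17) is also attained. Its objective is at least $\mathbb E[(1-\rho)\ell_++\rho\ell_-]$. A nonzero $\ell$ is almost surely nonzero, by the density assumption. Also $\mathbb P(0<\rho<1)>0$, since $D>0$. The lower bound is therefore positive on the unit sphere of the finite-dimensional span, and so grows linearly.

Let $\ell$ be a minimizer. Equality in (17) means that $\ell$ almost surely solves the minimization defining $\chi_\rho(J^2F)$. Hence
$$\rho=\mathbb E_Z\big(1+e^{-\ell-\sqrt FJZ}\big)^{-1}.\tag{20}$$
In particular, $\eta(\rho)\ge\eta_0>0$ whenever $|J|\le1$ and $|JB|\le1$.

### 7.3. A better trial

Consider the weak bonds $\mathcal E=\{|J|\le\varepsilon,\ |B|\le1/\varepsilon\}$, where $\varepsilon<1$. Put
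$$\nu=\mathbb P(\mathcal E),\qquad e=\mathbb E[\eta(\rho);\mathcal E],\qquad d=\mathbb E[\rho(1-\rho)J^2;\mathcal E].$$
Thus $e$ is their entropy and $d$ is the variance they give to a stability. We have $e\ge\eta_0\nu$ and $d\le\varepsilon^2\nu$. Chebyshev's inequality gives $\nu\ge\mathbb P(|J|\le\varepsilon)-\varepsilon^2$. By (3), there is a sequence $\varepsilon\to0$ along which $d>0$ and
$$\sqrt d/e\to0.\tag{21}$$

Let $\tilde q$ equal $y$ on $[0,\frac12)$ and $D-d$ on $[\frac12,1)$. For $d=0$ this would be the frozen ansatz of [4]. Here the weak bonds are left free. Below, $C$ does not depend on $\varepsilon$.

*The entropy term.* The function $e^{\phi_r}$ is a sum of two exponentials, so $e^{\phi_r(x)/2}\le e^{\phi_r(x/2)}$. Together with (1), this gives, for $h=(h_0,h_1)$ on the partition of $\tilde q$,
$$\psi_r(h)\le2\chi_r(h_0/4)-\tfrac14r(1-r)(h_0+h_1).$$
Use this outside $\mathcal E$, and use (6) on $\mathcal E$. Since $\chi_r\ge\eta(r)$, we get
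$$\Psi(h)\le e+2\big(\Xi_\pi(h_0/4)-e\big)-\tfrac14(D-d)(h_0+h_1).$$
When we add $\frac12\int h\tilde q=\frac14\big(h_0y+h_1(D-d)\big)$, the variable $h_1$ cancels. Thus
$$S(\pi,\tilde q)\le2S_\pi(y+d)-e\le2S_\pi(y)-e+Cd.\tag{22}$$
The last step holds because $S_\pi$ is finite and convex on $(-\infty,D)$.

*The pattern term.* Let $\vartheta$ have distribution function $\sqrt{\mathrm H(-x)}$. Its tails are sub-Gaussian, so $\ln\mathbb Ee^{t|\vartheta|}\le C(t+t^2)$ for $t\ge0$. Put $v=D-y-d$, which stays bounded away from zero, and $x=(\kappa-Y-\sqrt yZ'')/\sqrt v$ with a fresh standard normal $Z''$. The definition of $V$ gives exactly
$$V(\pi,\tilde q)=2\,\mathbb E\ln\mathbb E_\vartheta\,\mathrm H\big(x+\vartheta\sqrt{d/v}\big).$$
Concavity of $\ln\mathrm H$ implies $\ln\mathrm H(x+t)\le\ln\mathrm H(x)+C(1+|x|)|t|$. Also $\mathbb E\ln\mathrm H(x)=V(\pi,y)+O(d)$. Hence
$$V(\pi,\tilde q)\le2V(\pi,y)+C\sqrt d.\tag{23}$$

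Combining (19), (22) and (23), we obtain
$$S(\pi,\tilde q)+\alpha_cV(\pi,\tilde q)\le-e+C\sqrt d.$$
By (21) this is negative for a suitable $\varepsilon$, contradicting (16). Theorem 3 follows. $\square$

The obstruction does not depend on which saddle point is selected. Take any solution of the replica symmetric saddle point equations with $F>0$, $q<Q$ and zero entropy at a load $\alpha$. Define its profile by (20). Then $\Xi_\pi$ is concave by Lemma 1, and $(Q-q)/2$ is a supergradient at $F$. So the left side of (19), with $\alpha$ in place of $\alpha_c$, is at most zero. Under (3), the same trial $\tilde q$ gives $\inf_qS/|V|<\alpha$ for this profile.

## 8. Conclusion

We have determined the storage capacity and the entropy of a perceptron that learns only by dilution. Formula (2) covers every concentration and stability, general weight distributions, random outputs, and teachers that may be correlated with the student. The zero-entropy capacity of [2] is a rigorous upper bound, but for Gaussian weights it is never the true value. Bonds smaller than $\varepsilon$ carry entropy of order $\varepsilon$, while they move the stabilities only by order $\varepsilon^{3/2}$.

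The proof assumes Gaussian inputs and gives no numerical value for the gap $\alpha_{\rm RS}-\alpha_c$. When $|J|=1$ there are no weak bonds, and we have not decided whether (2) then reduces to the replica symmetric curve. For Gaussian weights, it remains open whether any finite number of levels of replica symmetry breaking is exact.
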